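# Unassisted postselected classical and quantum capacities of all qubit channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In postselected communication, the receiver may decline to decode, and errors are counted only among conclusive outcomes. Ji, Regula and Wilde determined the resulting capacities under entanglement assistance, and asked what they are without assistance or with shared randomness alone. We determine both unassisted capacities of every channel with qubit input and qubit output, unital or not. If $p_0\ge p_1\ge p_2\ge p_3$ is the normalised Wootters spectrum of the Choi state, the classical capacity is $\log_2 2(p_0+p_1)$ and the quantum capacity is $\max\{0,\log_2 2p_0\}$. We obtain corresponding formulas for depolarising channels in every dimension. These capacities obey exponential strong converses and are additive on tensor products of such channels. For an arbitrary finite-dimensional channel, we give a regularised formula for the postselected quantum capacity and show that two-way classical communication does not increase it. Finally, we characterise the one-shot randomness-assisted classical capacity, evaluate its asymptotic rate for unital qubit channels, and show that the projective Holevo upper bound is not tight in general.

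## 1. Introduction

The unassisted capacities of a quantum channel are hard to evaluate because codewords can be entangled across many channel uses. Even qubit channels took a long time to understand. King determined the classical capacity of unital qubit channels and of depolarising channels [1, 2], and the nonunital qubit case was settled only recently [3–5]. For quantum communication, single-letter formulas have been found at low noise [6], but the coherent information is already superadditive for the qubit depolarising channel [7].

Postselection simplifies several problems of this kind. Building on postselected hypothesis testing [8], Ji, Regula and Wilde [9] allowed the receiver an inconclusive outcome and conditioned the error probability on its absence. They showed that the entanglement-assisted classical capacity becomes the projective mutual information $I_\Omega(\mathcal N)$, a semidefinite program. Their protocol teleports the message and uses the channel only to report whether teleportation succeeded. It therefore leaves open what the channel can carry by itself. The first problem posed in Ref. [9] is to find the postselected unassisted (pU) and randomness-assisted (pRA) capacities.

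The difficulty lies in the converse. The receiver may condition on an arbitrarily unlikely outcome of a collective measurement, chosen so that the amplitudes of wrong messages cancel. Entropic bounds, including the additivity theorems above, do not control such events.

Here we solve the unassisted problem for every channel $\mathcal N$ from one qubit to one qubit:

$$
C_{\mathsf{pU}}(\mathcal N)=\log_2 2(p_0+p_1),\qquad Q_{\mathsf{pU}}(\mathcal N)=\max\{0,\log_2 2p_0\}. \tag{1}
$$

The numbers $p_i$ come from the eigenvalues of a single $4\times4$ matrix. We also solve it for depolarising channels, meaning mixtures of the identity and the completely depolarising channel, in any dimension. In each case we prove a strong converse and additivity on tensor products of these channels. For general channels, we show that $Q_{\mathsf{pU}}$ is a regularised max-relative version of the coherent information. It is unchanged by shared randomness, two-way classical communication, or postselection by the sender.

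We also answer a specific question in Ref. [9] about randomness assistance. The classical protocol suggested there is optimal, up to one message, for every channel. The upper bound given there can fail to be tight, even asymptotically.

The closest earlier work falls into three groups. Our achievability arguments are versions of the random error-detecting codes of classical and quantum coding theory [10, 11]. There, the decoder tests membership in the code, whereas our converses allow every decoder. Regula, Lami and Wilde [12] found probabilistic distillation rates under all non-entangling operations. That class is much stronger than ours and can extract more than one ebit per two-qubit state. Finally, we use the filtering normal form of two-qubit states [13, 14], which Filippov [15] applied to bound conventional capacities of nonunital qubit channels. Under postselection, this reduction loses nothing.

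The main new ingredient is an operator inequality that compares the output of one codeword with the output of the whole codebook (Proposition 1). Its proof borrows two general ideas: decomposing a channel into simpler ones [1, 2], and carrying an ancilla through an induction [16].

Sections 2 and 3 fix the notation and the tasks. Section 4 treats the unassisted classical capacity, Sec. 5 the quantum capacities, and Sec. 6 the randomness-assisted classical capacity. Section 7 concludes, and Appendices A–C contain the longer proofs.

## 2. Notation

All systems are finite-dimensional, and logarithms are to base two. We write $\mathrm{Ad}_K[\rho]=K\rho K^\dagger$ and denote the Hilbert–Schmidt norm by $\|\cdot\|_2$. A subchannel is a completely positive, trace-nonincreasing map. Identity maps on ancillary systems are left implicit. The max-relative entropy is $D_{\max}(\rho\|\sigma)=\log\inf\{t:\rho\le t\sigma\}$.

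We order the Pauli matrices so that the first three are real and symmetric:

$$
\sigma_0=\mathbb 1,\quad
\sigma_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
\sigma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\sigma_3=\begin{pmatrix}0&-i\\i&0\end{pmatrix}.
$$

The Pauli channel with probability vector $p$ is $\mathcal P_p=\sum_ip_i\mathrm{Ad}_{\sigma_i}$. A *qubit channel* has two-dimensional input and output. A *depolarising channel* is one of the form

$$
\Lambda_{d,\lambda}[\rho]=\lambda\rho+(1-\lambda)\mathrm{Tr}[\rho]\,\mathbb 1/d,\qquad \lambda\in[0,1].
$$

Let $J$ be the Choi operator of a qubit channel $\mathcal N$. Following Wootters [13], let $s_0\ge s_1\ge s_2\ge s_3$ be the square roots of the eigenvalues of $J(\sigma_3\otimes\sigma_3)\bar J(\sigma_3\otimes\sigma_3)$. The *normalised Wootters spectrum* of $\mathcal N$ is

$$
p_i(\mathcal N):=\frac{s_i}{s_0+s_1+s_2+s_3}. \tag{2}
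$$

The denominator vanishes only if $\mathcal N$ replaces its input by a fixed pure state (Appendix A). In that case we set $p_i=1/4$. For a Pauli channel, $p(\mathcal N)$ is its probability vector in decreasing order.

A *filtering* of $\mathcal N$ is a map $\mathrm{Ad}_L\circ\mathcal N\circ\mathrm{Ad}_K$. The following lemma is a form of the result of Ref. [14]. We prove it in Appendix A for completeness.

**Lemma 1 (Normal form).** *Let $\mathcal N$ be a qubit channel.*

*(i) $\mathcal N$ is a limit of filterings of Pauli channels $\mathcal P_q$ with $q_0>q_1>q_2>q_3>0$ and $q\to p(\mathcal N)$.*

*(ii) Unless $\mathcal N$ has a fixed pure output, $\mathcal P_{p(\mathcal N)}$ is a limit of filterings of $\mathcal N$.*

Our results involve two constants. For a qubit channel, and for a depolarising channel, respectively, we put

$$
\begin{aligned}
\gamma(\mathcal N)&:=2(p_0+p_1),&\kappa(\mathcal N)&:=\max\{1,2p_0\},\\
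\gamma(\Lambda_{d,\lambda})&:=1+(d-1)\lambda,&\kappa(\Lambda_{d,\lambda})&:=\max\{1,\,d\lambda+(1-\lambda)/d\}.
\end{aligned}\tag{3}
$$

The two definitions agree when $d=2$.

## 3. Postselected communication without entanglement

We use the framework of Ref. [9]. A protocol turns a channel $\mathcal N_{A\to B}$ into a subchannel $\mathcal N'$ on a message system of dimension $d_M$. We require $\mathcal N'$ to have nonzero output on every state. The worst-case conditional errors for classical and quantum messages are

$$
1-\min_m\frac{\langle m|\mathcal N'[|m\rangle\langle m|]|m\rangle}{\mathrm{Tr}\,\mathcal N'[|m\rangle\langle m|]}
\qquad\text{and}\qquad
1-\inf_{\psi_{RM}}\frac{\mathrm{Tr}[\psi\,\mathcal N'[\psi]]}{\mathrm{Tr}\,\mathcal N'[\psi]},
$$

where $\psi$ ranges over pure states of the message and a reference.

**Definition 1 (Classes of protocols).** A protocol belongs to

- $\mathsf{pU}$ if $\mathcal N'=\mathcal D\circ\mathcal N\circ\mathcal E$ for a channel $\mathcal E$ and a subchannel $\mathcal D$;
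- $\mathsf{pRA}$ if it is a convex combination of pU protocols;
- $\mathsf{pSEP}$ if $\mathcal N'=\sum_r\mathrm{Ad}_{L_r}\circ\mathcal N\circ\mathrm{Ad}_{K_r}$ for some operators $K_r,L_r$.

Thus $\mathsf{pU}\subset\mathsf{pRA}\subset\mathsf{pSEP}$. We use the last class only for quantum messages.

**Definition 2 (Capacities).** For a class $\mathscr T$, the one-shot capacity $C^\varepsilon_{\mathscr T}(\mathcal N)$ is the supremum of $\log d_M$ over classical protocols in $\mathscr T$ with conditional error at most $\varepsilon$. The capacity and the strong converse capacity are

$$
C_{\mathscr T}(\mathcal N):=\inf_{\varepsilon\in(0,1)}\liminf_{n\to\infty}\frac{C^\varepsilon_{\mathscr T}(\mathcal N^{\otimes n})}n,\qquad
\widetilde C_{\mathscr T}(\mathcal N):=\sup_{\varepsilon\in(0,1)}\limsup_{n\to\infty}\frac{C^\varepsilon_{\mathscr T}(\mathcal N^{\otimes n})}n.
$$

The quantities $Q^\varepsilon_{\mathscr T}$, $Q_{\mathscr T}$ and $\widetilde Q_{\mathscr T}$ are defined in the same way for quantum protocols.

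**Remark 1 (Two-way classical communication).** Suppose that Alice and Bob start without entanglement and interleave $n$ uses of $\mathcal N$ with local operations, classical communication and postselection by either party. Fix all classical messages and all local Kraus indices, including those that discard the final memories. Alice's operations then combine into one operator from the message to $A^n$, and Bob's into one operator from $B^n$ to the message. Every such adaptive protocol is therefore a pSEP protocol over $\mathcal N^{\otimes n}$.

## 4. The pU classical capacity

### 4.1 Random error-detecting codes

The lower bound uses a standard random-coding argument.

**Lemma 2 (Achievability in classical pU communication).** *Let $\rho_x\ge0$ and $O_x\ge0$, for $x=1,\dots,k$, act on the input and output of a channel $\mathcal N$. Put $G_{xy}=\mathrm{Tr}[O_y\mathcal N[\rho_x]]$, and suppose that $g:=\min_xG_{xx}>0$. With $r:=gk^2/\sum_{x,y}G_{xy}$, for all $n$ and all $\varepsilon\in(0,1)$,*

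$$
C^\varepsilon_{\mathsf{pU}}(\mathcal N^{\otimes n})\ge n\log r+\log(\varepsilon/8).
$$

*Proof.* The number $r$ is multiplicative under tensor products, so it suffices to take $n=1$. Let $d=\lfloor\varepsilon r/4\rfloor$. If $d=0$, a single message proves the bound.

Otherwise, draw $2d$ labels $x_m$ independently and uniformly. For some draw, $\sum_{m\ne m'}G_{x_mx_{m'}}\le4d^2g/r$. Keep the $d$ indices with the smallest off-diagonal row sums. Each of these sums is at most $4dg/r\le\varepsilon g$.

Alice encodes $m$ as the normalisation of $\rho_{x_m}$. Bob uses the operators $O_{x_m}$, multiplied by a common small constant, as his conclusive effects. The conditional error is at most $\varepsilon$, and $d\ge\varepsilon r/8$. ∎

### 4.2 A converse that tensorises

For a classical channel and a positive weighting $S$ of its inputs, let $z(x)$ be the largest ratio of the output distribution of $x$ to the output of $S$. Then $\sum_xS(x)z(x)$ is the sum over inputs of their largest posterior probabilities. It limits how many inputs can ever be identified with confidence. The next definition is a quantum version of this bound.

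**Definition 3 (Certificates).** A *certificate of cost $\Gamma$* for a channel $\mathcal M_{A\to B}$ assigns to every system $E$ and every $S_{EA}>0$ an operator $Z(S)\ge0$ on $EA$, continuously in $S$, such that

$$
\mathrm{Tr}[SZ(S)]\le\Gamma d_E \tag{4}
$$

and, for every vector $a$ in $EA$,

$$
\mathcal M[|a\rangle\langle a|]\le\langle a|Z(S)|a\rangle\,\mathcal M[S]. \tag{5}
$$

The trivial channel on a one-dimensional system has the certificate $Z(S)=S^{-1}$, of cost one.

**Lemma 3 (Converse from a certificate).** *Suppose that $\mathcal M$ has a certificate of cost $\Gamma$. Let $\rho_m,O_m\ge0$ for $m=1,\dots,d_M$, and suppose that $G_{mm'}=\mathrm{Tr}[O_{m'}\mathcal M[\rho_m]]$ has positive row sums. Then*

$$
\min_m\frac{G_{mm}}{\sum_{m'}G_{mm'}}\le\frac{\Gamma}{d_M}. \tag{6}
$$

*Proof.* Rescale the $\rho_m$ so that all row sums equal one. Take $E$ trivial and $S=\sum_m\rho_m+t\mathbb 1$ with $t>0$. By Eq. (5) and linearity,

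$$
G_{mm}\le\mathrm{Tr}[\rho_mZ(S)]\;\mathrm{Tr}[O_m\mathcal M[S]].
$$

Summed over $m$, the first factors give at most $\Gamma$, and the second give $d_M+O(t)$. The Cauchy–Schwarz inequality and $t\to0$ yield $\sum_m\sqrt{G_{mm}}\le\sqrt{\Gamma d_M}$, which implies Eq. (6). ∎

**Proposition 1 (Tensorisation of certificates).** *Let $\mathcal N$ be a depolarising channel, or a Pauli channel with $p_0>p_1>p_2>p_3>0$. If $\mathcal M$ has a certificate of cost $\Gamma$, then $\mathcal N\otimes\mathcal M$ has a certificate of cost $\gamma(\mathcal N)\Gamma$.*

*Proof.* We give the common setup and the depolarising case here. The Pauli case is proved in Appendix B.

Let $\mathcal N$ act on a system $T$. Let $Z'$ be the certificate of $\mathcal M$, and let $M_k$ be Kraus operators of $\mathcal M$. Fix $S>0$ on $ETA$, a vector $a$ in $ETA$, and a vector $b$ in $ETB$. For a unit vector $u$ in $T$, write

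$$
a_u=\langle u|_Ta,\qquad b_u=\langle u|_Tb,\qquad S_u=\langle u|_TS|u\rangle_T.
$$

Define a linear map from operators on $T$ to a Hilbert space by

$$
X(K):=\big(\langle b|\mathbb 1_E\otimes K\otimes M_k|a\rangle\big)_k.
$$

Then $\|X(K)\|^2=\langle b|(\mathrm{Ad}_K\otimes\mathcal M)[|a\rangle\langle a|]|b\rangle$.

We use Eq. (5) for $\mathcal M$ in two ways. With ancilla $ET$, evaluated on the vector $K^\dagger b$, it gives

$$
\|X(K)\|^2\le\langle a|Z'(S)|a\rangle\,\langle b|(\mathrm{Ad}_K\otimes\mathcal M)[S]|b\rangle. \tag{7}
$$

With ancilla $E$, it gives, for every $S'>0$ on $EA$,

$$
\|X(|v\rangle\langle u|)\|^2\le\langle a_u|Z'(S')|a_u\rangle\,\langle b_v|\mathcal M[S']|b_v\rangle. \tag{8}
$$

Set $\tau=\|X(\mathbb 1)\|$ and $H^2=\sum_{i,j}\|X(|i\rangle\langle j|)\|^2$.

Now let $\mathcal N=\Lambda_{d,\lambda}$ and $c=\lambda+(1-\lambda)/d$. We claim that

$$
Z(S):=c\,\big[\lambda Z'(S)+(1-\lambda)\,d\,\mathbb 1_T\otimes Z'(\mathrm{Tr}_TS)\big]
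$$

is a certificate. It satisfies Eq. (4) with cost $cd\,\Gamma=\gamma(\mathcal N)\Gamma$. To check Eq. (5), put

$$
\begin{aligned}
z_0&=\langle a|Z'(S)|a\rangle,&y_0&=\langle b|\mathcal M[S]|b\rangle,\\
z_*&=d\sum_j\langle a_j|Z'(\mathrm{Tr}_TS)|a_j\rangle,&y_*&=\frac1d\sum_i\langle b_i|\mathcal M[\mathrm{Tr}_TS]|b_i\rangle.
\end{aligned}
$$

Equation (7) gives $z_0y_0\ge\tau^2$ and $z_0y_*\ge H^2/d$. Summing Eq. (8) over all pairs of basis vectors gives $z_*y_*\ge H^2$. Using only equal pairs, followed by the Cauchy–Schwarz and triangle inequalities, gives $z_*y_*\ge\tau^2$. Hence

$$
z_*y_*\ge\max\{\tau,H\}^2. \tag{9}
$$

With $z=\lambda z_0+(1-\lambda)z_*$, we must show that

$$
z\,[\lambda y_0+(1-\lambda)y_*]\ge\frac{\lambda\tau^2+(1-\lambda)H^2/d}{c}. \tag{10}
$$

If $H\le\tau$, the left side is at least $\tau^2$ by Cauchy–Schwarz, and the right side is at most $\tau^2$. If $H>\tau$, then $z_0>0$, and we consider the affine function

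$$
\phi(t)=z\left[\frac{\lambda t}{z_0}+(1-\lambda)y_*\right]-\frac{\lambda t+(1-\lambda)H^2/d}{c}.
$$

Two applications of Cauchy–Schwarz give $\phi(H^2)\ge0$ and

$$
\phi(0)\ge\frac{(1-\lambda)H^2}{d}\left(\lambda+(1-\lambda)d-\frac1c\right)\ge0.
$$

Thus $\phi(\tau^2)\ge0$. Since $y_0\ge\tau^2/z_0$, Eq. (10) follows. ∎

### 4.3 The capacity

**Theorem 1 (pU classical capacity).** *Let $\mathcal N=\mathcal N_1\otimes\dots\otimes\mathcal N_k$, where each factor is a qubit channel or a depolarising channel, and let $\gamma=\prod_j\gamma(\mathcal N_j)$. Then, for all $n$ and all $\varepsilon\in(0,1)$,*

$$
C^\varepsilon_{\mathsf{pU}}(\mathcal N^{\otimes n})\le n\log\gamma+\log\frac1{1-\varepsilon}, \tag{11}
$$

*and*

$$
C_{\mathsf{pU}}(\mathcal N)=\widetilde C_{\mathsf{pU}}(\mathcal N)=\log\gamma .
$$

*Proof.* Start from the trivial channel and apply Proposition 1 repeatedly. By Lemma 3, Eq. (6) holds for every tensor product of the channels in that proposition, with $\Gamma$ the product of their constants.

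Equation (6) concerns arbitrary positive semidefinite operators $\rho_m,O_m$, which can absorb any filters. It therefore also holds for filterings of these products. For a fixed code with positive row sums, its left side is continuous in the map. Lemma 1(i) thus extends Eq. (6) to $\mathcal N^{\otimes n}$ with $\Gamma=\gamma^n$, which proves Eq. (11).

For the lower bound, take $\rho_x=O_x=|x\rangle\langle x|$ in Lemma 2. This gives $r=\gamma(\mathcal N_j)$ for a depolarising channel, and for a Pauli channel with ordered probabilities. For a general qubit channel, Lemma 1(ii) gives choices with $r$ arbitrarily close to $\gamma(\mathcal N_j)$. A channel with a fixed pure output has $\gamma=1$, attained with a single label. Taking tensor products of these choices completes the proof. ∎

**Remark 2 (Finite blocklength).** Suppose that a qubit channel is unital or has a positive definite Choi operator. Then the limit in Lemma 1(ii) is attained, and

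$$
\log\frac\varepsilon8\le C^\varepsilon_{\mathsf{pU}}(\mathcal N^{\otimes n})-n\log\gamma(\mathcal N)\le\log\frac1{1-\varepsilon}.
$$

The lower bound uses product codewords and product effects. At fixed $\varepsilon$, entangled codewords and collective decoding therefore gain at most a constant number of bits, whatever the blocklength.

## 5. Quantum capacities

### 5.1 A coding theorem for all channels

For a channel with Kraus operators $N_i$, define

$$
\mu(\mathcal N):=\sup_{k,K,L}\frac{\sum_i|\mathrm{Tr}[LN_iK]|^2}{\sum_i\|LN_iK\|_2^2}. \tag{12}
$$

Here $K:\mathbb C^k\to A$ and $L:B\to\mathbb C^k$ range over pairs with nonzero denominator. Both sums are linear in $\mathcal N$ and independent of the Kraus representation. The inequality

$$
|\mathrm{Tr}\,M|^2\le\mathrm{rank}(M)\,\|M\|_2^2 \tag{13}
$$

shows that $\mu\le\min\{d_A,d_B\}$, while $k=1$ shows that $\mu\ge1$. Product choices show that $\mu$ is supermultiplicative.

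Vectorising $K$ and $L^\dagger$ gives

$$
\log\mu(\mathcal N)=\sup_{\psi_{RA}}D_{\max}(\omega_{RB}\|\mathbb 1_R\otimes\omega_B),\qquad\omega_{RB}=\mathcal N[\psi_{RA}],
$$

where the supremum is over pure states. This is the coherent information with $D_{\max}$ in place of the relative entropy. It measures the largest violation of the reduction criterion [17].

**Lemma 4 (Achievability in quantum pU communication).** *Suppose that the ratio in Eq. (12) equals $r$ for a pair in which $K$ is an isometry. Then, for every $\varepsilon\in(0,1)$, there is a pU quantum protocol with conditional error at most $\varepsilon$ and $d_M=\max\{1,\lfloor\varepsilon r/16\rfloor\}$.*

*Proof.* We may assume that $\varepsilon r\ge16$. Put $M_i=LN_iK$ and $D=2d_M$. Since $r\le k$, we have $D\le k$. For a uniformly random rank-$D$ projector $P$ on $\mathbb C^k$, write

$$
PM_iP=t_iP+F_i,\qquad t_i=\mathrm{Tr}[PM_i]/D.
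$$

Since $\mathbb Et_i=\mathrm{Tr}[M_i]/k$, we have $\mathbb E\sum_i|t_i|^2\ge k^{-2}\sum_i|\mathrm{Tr}M_i|^2$.

The map $M_i\mapsto F_i$ is an orthogonal projection onto a $(D^2-1)$-dimensional space of traceless matrices. By Schur's lemma, its average is $(D^2-1)/(k^2-1)$ times the projection onto all traceless matrices. Hence

$$
\mathbb E\sum_i\|F_i\|_2^2\le\frac{D^2}{k^2}\sum_i\|M_i\|_2^2\le\frac{D^2}r\,\mathbb E\sum_i|t_i|^2.
$$

We can therefore choose $P$ and rescale $L$ so that $\sum_i|t_i|^2=1$ and $\mathrm{Tr}\sum_iF_i^\dagger F_i\le D^2/r$.

As in the conventional setting [18], we pass to a subcode to control the worst case. There is a projector $P'\le P$ of rank $d_M$ on whose range the quadratic form of $\sum_iF_i^\dagger F_i$ is at most $2D/r\le\varepsilon/4$. Alice encodes this subspace with $K$, and Bob applies the filter $P'L$, scaled to a contraction.

Up to this common scale, a unit vector $\psi$ of the message and a reference is mapped to $\sum_i|\varphi_i\rangle\langle\varphi_i|$, where $\varphi_i=t_i\psi+P'F_i\psi$. Its weight orthogonal to $\psi$ is at most $\varepsilon/4$. Its trace is at least $(1-\sqrt{\varepsilon/4})^2\ge1/4$. The conditional error is thus at most $\varepsilon$. ∎

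**Theorem 2 (pU, pRA and pSEP quantum capacities).** *For every channel $\mathcal N$ and every $\varepsilon\in(0,1)$,*

$$
Q^\varepsilon_{\mathsf{pSEP}}(\mathcal N)\le\log\mu(\mathcal N)+\log\frac1{1-\varepsilon}. \tag{14}
$$

*For each $\mathscr T\in\{\mathsf{pU},\mathsf{pRA},\mathsf{pSEP}\}$,*

$$
Q_{\mathscr T}(\mathcal N)=\widetilde Q_{\mathscr T}(\mathcal N)=\lim_{n\to\infty}\frac1n\log\mu(\mathcal N^{\otimes n}).
$$

*Proof.* On a maximally entangled input, a pSEP protocol has conditional fidelity

$$
\frac{\sum_{r,i}|\mathrm{Tr}[L_rN_iK_r]|^2}{d_M\sum_{r,i}\|L_rN_iK_r\|_2^2}\le\frac{\mu(\mathcal N)}{d_M}.
$$

This proves Eq. (14). The limit exists by supermultiplicativity, and the upper bounds follow.

For achievability we must remove Alice's filter. Take any pair $K,L$ with ratio $r>0$. The operator $(K^\dagger K)^{\otimes n}$ has at most $(n+1)^k$ spectral projectors. Let $M_{\mathbf i}$ be the $n$-fold tensor products of the operators $LN_iK$. By the triangle inequality, one spectral projector $\Pi$ satisfies

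$$
\sum_{\mathbf i}|\mathrm{Tr}[\Pi M_{\mathbf i}]|^2\ge(n+1)^{-2k}\sum_{\mathbf i}|\mathrm{Tr}M_{\mathbf i}|^2>0.
$$

Compression by $\Pi$ does not increase Hilbert–Schmidt norms. On the range of $\Pi$, the operator $K^{\otimes n}$ is a nonzero multiple of an isometry. Lemma 4 therefore applies to $\mathcal N^{\otimes n}$ with ratio at least $r^n(n+1)^{-2k}$.

It follows that $Q_{\mathsf{pU}}(\mathcal N)\ge\log\mu(\mathcal N)$. Applying this to blocks of channel uses gives the regularised expression. ∎

By Remark 1, postselection by the receiver alone thus achieves at least the conventional quantum capacity assisted by two-way classical communication.

### 5.2 Qubit and depolarising channels

Equation (13) is the familiar bound on singlet fraction by Schmidt rank [19]. We apply it separately to each Kraus operator and use the multiplicativity of rank.

**Theorem 3 (Closed form of the quantum capacities).** *Let $\mathcal N=\mathcal N_1\otimes\dots\otimes\mathcal N_k$, where each factor is a qubit channel or a depolarising channel, and let $\kappa=\prod_j\kappa(\mathcal N_j)$. Then $\mu(\mathcal N)=\kappa$. Consequently, for $\mathscr T\in\{\mathsf{pU},\mathsf{pRA},\mathsf{pSEP}\}$,*

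$$
Q_{\mathscr T}(\mathcal N)=\widetilde Q_{\mathscr T}(\mathcal N)=\log\kappa .
$$

*Proof.* Suppose first that every factor is depolarising, or Pauli with ordered probabilities. Consider one factor, of dimension $d$. Let $F$ be the overlap of its Choi state with the standard maximally entangled state $\Phi$, so that $\kappa(\mathcal N_j)=\max\{1,dF\}$. We find nonzero Kraus operators $N_i$ such that

$$
\mathcal N_j\le\kappa(\mathcal N_j)\sum_i\frac{\mathrm{Ad}_{N_i}}{\mathrm{rank}\,N_i}, \tag{15}
$$

where the order is that of Choi operators.

If $F\le1/d$, the Choi state is separable [17, 20]. The Kraus operators can then be chosen to have rank one, and Eq. (15) holds.

If $F>1/d$, write $\mathcal N_j=q\,\mathrm{id}+\mathcal B$, where $q=(dF-1)/(d-1)$ and

$$
\mathcal B=\sum_{i=1}^3p_i(\mathrm{id}+\mathrm{Ad}_{\sigma_i})\qquad\text{or}\qquad\mathcal B=(1-q)\Lambda_{d,1/(d+1)}.
$$

In both cases $\mathcal B$ has rank-one Kraus operators. The sum in Eq. (15) is then $(q/d)\,\mathrm{id}+\mathcal B$. Its Choi operator is obtained from the Choi state of $\mathcal N_j$ by lowering the eigenvalue on $\Phi$ from $F$ to $1/d$. This proves Eq. (15).

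Inequalities between positive semidefinite operators can be tensored, and rank is multiplicative. Hence Eq. (15) holds for $\mathcal N$, with the product Kraus operators and the constant $\kappa$. The numerator of Eq. (12) is a positive linear functional of the Choi operator. Therefore

$$
\sum_i|\mathrm{Tr}[LN_iK]|^2\le\kappa\sum_i\frac{|\mathrm{Tr}[LN_iK]|^2}{\mathrm{rank}\,N_i}\le\kappa\sum_i\|LN_iK\|_2^2 .
$$

The inequality between the outer terms is preserved by filterings and limits. Lemma 1(i) thus gives $\mu(\mathcal N)\le\kappa$ in general.

Conversely, $K=L=\mathbb 1$ gives the ratio $dF$ for a Pauli or depolarising factor. Lemma 1(ii), the bound $\mu\ge1$, and supermultiplicativity give $\mu(\mathcal N)\ge\kappa$. The same applies to $\mathcal N^{\otimes n}$, so Theorem 2 completes the proof. ∎

**Remark 3 (Generalised amplitude damping).** Consider damping probability $\zeta<1$ and environment excitation $\bar n\in[0,1]$. Put $t=\zeta\sqrt{\bar n(1-\bar n)}$ and $s=\sqrt{1-\zeta+t^2}$. The Wootters spectrum is proportional to $(s+\sqrt{1-\zeta},\,t,\,t,\,s-\sqrt{1-\zeta})$. With $\xi=\sqrt{1-\zeta}/(s+t)$, Theorems 1 and 3 give

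$$
C_{\mathsf{pU}}=\log(1+\xi),\qquad Q_{\mathsf{pU}}=\max\{0,\,2\log(1+\xi)-1\}.
$$

**Remark 4 (The formulas do not extend to qutrit Pauli noise).** Let a qutrit channel apply the shift $|x\rangle\mapsto|x+1\bmod3\rangle$ with probability $q\in(0,1/2)$, and the identity otherwise. The direct analogue of Eq. (1) would give $Q_{\mathsf{pU}}=\log3(1-q)$.

Let $K$ embed the span of the length-$n$ strings whose entries sum to zero modulo three, and let $L=K^\dagger$. With $z=1-q+qe^{2\pi i/3}$, the ratio in Eq. (12) is

$$
\frac{[3(1-q)]^n}{1+2\,\mathrm{Re}\,z^n}.
$$

For some $n$ we have $\mathrm{Re}\,z^n<0$. Hence $Q_{\mathsf{pU}}>\log3(1-q)$, however weak the noise. The same strings in Lemma 2 give $C_{\mathsf{pU}}>\log3(1-q)$ for the corresponding classical ternary channel.

## 6. The pRA classical capacity

Shared randomness can increase the classical capacity. The relevant quantity is

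$$
\Delta_0(\mathcal N):=\sup_{\rho,\sigma}D_{\max}(\mathcal N[\rho]\|\mathcal N[\sigma]),
$$

where the supremum is over input states without a reference system. The protocol below is the one suggested in the conclusion of Ref. [9].

**Theorem 4 (pRA classical capacity).** *Let $\mathcal N$ be a channel, let $\varepsilon\in(0,1)$, and put $m_*=\frac{\varepsilon}{1-\varepsilon}2^{\Delta_0(\mathcal N)}+1$. A pRA classical protocol with $d_M$ messages and conditional error at most $\varepsilon$ exists if $d_M<m_*$, and only if $d_M\le m_*$. Consequently,*

$$
C_{\mathsf{pRA}}(\mathcal N)=\widetilde C_{\mathsf{pRA}}(\mathcal N)=\lim_{n\to\infty}\frac1n\Delta_0(\mathcal N^{\otimes n}).
$$

*For a unital qubit channel, this equals $\log\frac{p_0+p_1}{p_2+p_3}$, which may be infinite.*

*Proof.* Let the shared random variable $r$ be uniform on the messages. Alice sends $\rho$ if her message equals $r$, and $\sigma$ otherwise. Bob outputs $r$ on observing an effect $O$, and is otherwise inconclusive. For every message, the ratio of wrong to correct decoding probabilities is

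$$
(d_M-1)\frac{\mathrm{Tr}[O\mathcal N[\sigma]]}{\mathrm{Tr}[O\mathcal N[\rho]]}.
$$

Optimising over $\rho,\sigma,O$ proves achievability.

For the converse, assume that $\Delta_0(\mathcal N)$ is finite. Let $G_{mm'}$ be the probability of output $m'$ given message $m$. The bound $G_{mm'}\ge2^{-\Delta_0(\mathcal N)}G_{m'm'}$ holds for each value of the randomness, and hence on average. Therefore

$$
(d_M-1)2^{-\Delta_0(\mathcal N)}\sum_mG_{mm}\le\sum_{m\ne m'}G_{mm'}\le\frac\varepsilon{1-\varepsilon}\sum_mG_{mm}.
$$

This proves $d_M\le m_*$. The asymptotic formula follows because $\Delta_0$ is superadditive.

A unital qubit channel is unitarily equivalent to $\mathcal P_p$ with $p=p(\mathcal N)$ [21]. Put $c=p_0+p_1$. We claim that every state $\rho$ satisfies

$$
(1-c)^n\mathbb 1\le\mathcal P_p^{\otimes n}[\rho]\le c^n\mathbb 1. \tag{16}
$$

The upper bound is known [1]; both bounds follow from the partial-transpose method of Ref. [22]. For nonnegative weights $q$, let $J_q$ be the unnormalised Choi operator of $\sum_iq_i\mathrm{Ad}_{\sigma_i}$. Its partial transpose has eigenvalues $\sum_jq_j-2q_i$.

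Take $q^-=(p_2,p_2,p_2,p_3)$ and $q^+=(p_0,p_1,p_1,p_1)$, so that $J_{q^-}^{\otimes n}\le J_p^{\otimes n}\le J_{q^+}^{\otimes n}$. The partial transpose of $J_{q^-}$ is at least $(1-c)\mathbb 1$, and that of $J_{q^+}$ has norm $c$. Partial transposition preserves the set of expectation values on product vectors across input and output. This proves Eq. (16).

Computational basis inputs attain both bounds on the same output vector. Hence $\Delta_0(\mathcal P_p^{\otimes n})=n\log\frac c{1-c}$. ∎

**Remark 5 (The projective Holevo bound is not tight).** The upper bound in Ref. [9] has the projective Holevo quantity $\chi_\Omega$ in place of $\Delta_0$. Consider the classical-input channel with three qubit outputs $\rho_x$. Let their Bloch vectors have length $\lambda\in(0,1)$ and form an equilateral triangle centred at the origin.

The relations $\rho_x\le2^{\Delta_0}\rho_{x'}$ are preserved by tensor products and mixtures, so $C_{\mathsf{pRA}}=\Delta_0$. No two Bloch vectors are antipodal, so $\Delta_0<\log\frac{1+\lambda}{1-\lambda}$.

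On the other hand, the uniform input ensemble gives

$$
2^{\chi_\Omega(\mathcal N^{\otimes n})}\ge\inf_{t,S}\{t:\rho_{x^n}\le S\le t\rho_{x^n}\text{ for all }x^n\}.
$$

Averaging each tensor factor over the six rotations that preserve the triangle makes $S$ a multiple of the identity. Hence $\chi_\Omega(\mathcal N^{\otimes n})\ge n\log\frac{1+\lambda}{1-\lambda}$, and the gap survives regularisation.

## 7. Conclusion

We determined the unassisted postselected classical and quantum capacities of all qubit channels and of depolarising channels, with strong converses and additivity within this family. For a unital qubit channel, our results and the semidefinite program of Ref. [9] give the following table. The first row, and the quantum entry of the second, hold for nonunital qubit channels as well.

| Assistance | Classical capacity | Quantum capacity |
|---|---|---|
| None | $\log2(p_0+p_1)$ | $\max\{0,\log2p_0\}$ |
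| Shared randomness | $\log\frac{p_0+p_1}{p_2+p_3}$ | $\max\{0,\log2p_0\}$ |
| Shared entanglement [9] | $\log\frac{p_0}{p_3}$ | $\frac12\log\frac{p_0}{p_3}$ |

Several questions remain. We have not removed the regularisation from $C_{\mathsf{pRA}}$ for nonunital qubit channels. We also do not know whether the unassisted capacities have single-letter formulas when only the input or only the output is a qubit. Finally, our codes are generally conclusive with exponentially small probability, and we have not determined the best exponent at a given rate.

## Appendices

### A. Proof of Lemma 1

Write $J=VV^\dagger$. The numbers $s_i$ are the singular values of $V^{\mathsf T}(\sigma_3\otimes\sigma_3)V$. They are continuous in $J$. They are unchanged by filters of determinant one, because $K^{\mathsf T}\sigma_3K=\det(K)\sigma_3$.

If all $s_i$ vanish, every matrix in the span of the Kraus operators is singular. A linear space of singular $2\times2$ matrices has a common kernel or a common one-dimensional range. Trace preservation excludes a common kernel, so the channel has a fixed pure output.

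Suppose that this is not the case. Minimise the trace over the closure of the orbit of $J$ under filters of determinant one. The minimum is attained, since positive semidefinite operators of bounded trace form a compact set. A minimiser has the same $s_i$ as $J$, so it is nonzero.

Both of its marginals are proportional to the identity. Indeed, for any other positive semidefinite $\rho$,

$$
\inf_{\det K=1}\mathrm{Tr}[K\rho K^\dagger]=2\sqrt{\det\rho}<\mathrm{Tr}\rho.
$$

The minimiser is therefore a multiple of the Choi operator of a unital qubit channel. Such a channel is a Pauli channel up to input and output unitaries [21], and further unitaries put its probabilities in decreasing order. By invariance of the $s_i$, these probabilities equal $p(\mathcal N)$. This proves (ii).

If $J>0$, the filtered trace is at least $\lambda_{\min}(J)\|K\|_2^2\|L\|_2^2$. Minimising sequences of filters are then bounded, and the minimum is attained in the orbit itself. Thus $\mathcal N$ and $\mathcal P_{p(\mathcal N)}$ are filterings of each other.

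For (i), apply this to mixtures of $\mathcal N$ with a vanishing amount of the completely depolarising channel. Their normalised spectra tend to $p(\mathcal N)$. This follows from continuity, except when $\mathcal N$ has a fixed pure output, in which case all these spectra are uniform. Finally, perturb each Pauli probability vector slightly to make its entries distinct. ∎

### B. Proof of Proposition 1 for Pauli channels

We keep the notation introduced up to Eq. (8).

#### B.1 Decomposition of the channel

Put

$$
c=p_0+p_1,\quad\bar c=1-c,\quad\alpha=\frac{p_0-p_1}{c},\quad\eta=2(p_1-p_2),\quad\delta=p_2-p_3.
$$

Then $\bar c=\delta+2p_3$ and $2p_1=(1-\alpha)c$.

Let $\mathbb E_1$ denote the average over uniformly random real unit vectors $u\in\mathbb R^2$. Let $\mathbb E_2$ denote the average over uniformly random unit vectors $u\in\mathbb C^2$. Both satisfy $2\mathbb E_j|u\rangle\langle u|=\mathbb 1$. Consider the following channels and positive weights, where $\bar u$ is the complex conjugate of $u$.

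| $j$ | $\mathcal K_j$ | Pauli probabilities | $c_j$ | $w_j$ |
|---|---|---|---|---|
| 0 | dephasing | $(1-\frac{\eta}{2w_0},\frac{\eta}{2w_0},0,0)$ | $1$ | $\eta+\alpha(c-\delta/3)$ |
| 1 | $2\mathbb E_1\mathrm{Ad}_{\lvert\bar u\rangle\langle u\rvert}$ | $(\frac12,\frac14,\frac14,0)$ | $\frac34$ | $4\alpha\delta/3$ |
| 2 | $2\mathbb E_2\mathrm{Ad}_{\lvert\bar u\rangle\langle u\rvert}$ | $(\frac13,\frac13,\frac13,0)$ | $\frac23$ | $(3-\alpha)\delta$ |
| 3 | $\Lambda_{2,0}$ | $(\frac14,\frac14,\frac14,\frac14)$ | $\frac12$ | $4p_3$ |

Here $c_j$ is the sum of the first two Pauli probabilities. Comparing probabilities shows that

$$
\mathcal P_p=\sum_jw_j\mathcal K_j,\qquad\sum_jw_j=1,\qquad\sum_jw_jc_j=c.
$$

Write $\bar w=1-w_0=(3+\alpha/3)\delta+4p_3$. We record the relations

$$
3\delta\le\bar w\le\Big(3+\frac\alpha3\Big)\bar c,\qquad
\frac{w_0}c\ge\frac{\alpha(5+\alpha)}6,\qquad
\frac\eta{w_0}\le1-\alpha, \tag{17}
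$$

$$
cw_2\le\delta(2+\eta),\qquad 1-\alpha=\eta+w_2+\Big(1-\frac\alpha2\Big)w_3. \tag{18}
$$

The second relation in Eq. (17) uses $\delta\le p_1=(1-\alpha)c/2$. The third is equivalent to $(1-\alpha)\delta/3\le2p_2$. For Eq. (18), use $(3-\alpha)c=2+\eta-2p_3$ and $1-\alpha=2p_1+(1-\alpha)(\delta+2p_3)$.

#### B.2 The certificate

Define

$$
Z_0=Z'(S),\qquad Z_j=2\mathbb E_j\big[|u\rangle\langle u|_T\otimes Z'(S_u)\big]\ \ (j=1,2),\qquad Z_3=2\,\mathbb 1_T\otimes Z'(\mathrm{Tr}_TS),
$$

and let $Z(S)=c\sum_jw_jZ_j$. This is continuous in $S$. Each $Z_j$ satisfies $\mathrm{Tr}[SZ_j]\le2\Gamma d_E$, so Eq. (4) holds with cost $2c\Gamma=\gamma(\mathcal P_p)\Gamma$.

Put

$$
z_j=\langle a|Z_j|a\rangle,\quad y_j=\langle b|(\mathcal K_j\otimes\mathcal M)[S]|b\rangle,\quad I_j=\langle b|(\mathcal K_j\otimes\mathcal M)[|a\rangle\langle a|]|b\rangle.
$$

Let $z,y,I$ be the averages of these numbers with weights $w_j$. To establish Eq. (5), we must prove

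$$
zy\ge I/c. \tag{19}
$$

Let $x_i=\|X(\sigma_i)\|$, so that $\tau=x_0$. Define $g,h\ge0$ by

$$
g^2=\tfrac12(x_0^2+x_1^2),\qquad h^2=\tfrac12(x_0^2+x_1^2+x_2^2).
$$

Then $H^2=h^2+x_3^2/2$ and $\tau^2/2\le g^2\le h^2\le H^2$. The Pauli probabilities give

$$
I_0=\tau^2+\frac\eta{w_0}(g^2-\tau^2),\qquad I_1=\frac{\tau^2}4+\frac{h^2}2,\qquad I_2=\frac{2h^2}3,\qquad I_3=\frac{H^2}2.
$$

Finally, let $n_j=2\mathbb E_j\|X(|\bar u\rangle\langle u|)\|$ for $j=1,2$, and let $n_3=\max\{\tau,H\}$. We claim that

$$
z_0y_j\ge I_j\qquad(j=0,1,2,3), \tag{20}
$$

$$
z_jy_j\ge n_j^2\qquad(j=1,2,3), \tag{21}
$$

$$
z_jy_3\ge I_3/c_j\qquad(j=0,1,2,3). \tag{22}
$$

Equation (20) is Eq. (7) summed over Kraus operators of $\mathcal K_j$. For $j=1,2$, we have

$$
z_j=2\mathbb E_j\langle a_u|Z'(S_u)|a_u\rangle,\qquad y_j=2\mathbb E_j\langle b_{\bar u}|\mathcal M[S_u]|b_{\bar u}\rangle.
$$

Equation (21) then follows from Eq. (8) with $S'=S_u$ and Cauchy–Schwarz. For $j=3$, it is Eq. (9).

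Equation (22) for $j=0,3$ is contained in Eqs. (20) and (21). For $j=1,2$, let $q(u)=\sum_i\|X(|i\rangle\langle u|)\|^2$. Since $y_3=\mathbb E_j\sum_i\langle b_i|\mathcal M[S_u]|b_i\rangle$, Eq. (8) and Cauchy–Schwarz give

$$
z_jy_3\ge2(\mathbb E_j\sqrt q)^2.
$$

The function $q$ is a positive semidefinite Hermitian form of trace $H^2$, so $\mathbb E_jq=H^2/2$. For a unit vector $v$, the average of $|\langle v|u\rangle|^4$ is at most $3/8$ under $\mathbb E_1$, and equals $1/3$ under $\mathbb E_2$. Convexity therefore gives $\mathbb E_jq^2\le c_jH^4/2$. For $H>0$, Hölder's inequality yields

$$
2(\mathbb E_j\sqrt q)^2\ge\frac{2(\mathbb E_jq)^3}{\mathbb E_jq^2}\ge\frac{H^2}{2c_j}.
$$

This proves Eq. (22), which is trivial when $H=0$.

We also need the following estimates, proved in Appendix C.

**Lemma 5 (Averages over the circle and the sphere).** *For every linear map $X$ from $2\times2$ matrices to a finite-dimensional Hilbert space:*

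*(a) $n_1\ge\max\{\tau,\frac9{10}h\}$ and $n_2\ge h$.*

*(b) If $\tau=1$ and $h\le1$, then $n_2\ge(1+h^2)/2$.*

*(c) If $\tau=1$ and $1\le h^2\le5/2$, then $n_1\ge1+\frac98(h-1)^2$.*

#### B.3 Proof of Eq. (19)

**Reduction to $H\le\max\{\tau,h\}$.** Put $H_*=\max\{\tau,h\}$ and suppose that $H>H_*$. By Eq. (22) and Cauchy–Schwarz,

$$
zy_3\ge I_3\sum_j\frac{w_j}{c_j}\ge\frac{I_3}c.
$$

Split both $y_3$ and $I_3$ in the proportions $H_*^2/H^2$ and $1-H_*^2/H^2$. The last inequality handles the contribution of the second parts to Eq. (19). The first parts satisfy Eqs. (20) and (21) with $H$ replaced by $H_*$.

Equation (22) will not be used again. We may therefore assume that $n_3=H_*$ and $I_3\le H_*^2/2$, with equality when $h\ge\tau$. Write $\nu=\sum_{j\ge1}w_jn_j$.

**Case 1: $h\le\tau$.** If $\tau=0$, then $I=0$. Otherwise, by homogeneity, take $\tau=1$. Put $e=1-h^2$ and $e'=1-g^2$, so that $0\le e\le e'\le1/2$. Since $w_1/2+2w_2/3=2\delta$,

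$$
I\le c-\eta e'-2\delta e. \tag{23}
$$

Let $\beta=1-\sqrt{I_0}\ge0$. We have $I_0\ge1/2$ and $w_0(1-I_0)=\eta e'$. Hence

$$
2w_0\beta=\eta e'+w_0\beta^2,\qquad w_0\beta\le\tfrac35\eta e'\le\tfrac12\eta,\qquad\beta\le\tfrac35e'.
$$

Equations (20) and (21), Cauchy–Schwarz and Lemma 5 give

$$
\sqrt{zy}\ge w_0\sqrt{I_0}+\nu\ge1-w_0\beta-w_2e/2\ge0.
$$

Squaring and dropping the term $w_2^2e^2/4$ gives

$$
zy\ge1-\eta e'-w_2e-w_0\beta\,(\bar w\beta-w_2e).
$$

Set $\ell=\bar ce'-\delta e\ge0$. Since $\bar w\le10\bar c/3$ and $w_2\ge2\delta$, we have $\bar w\beta-w_2e\le2\ell$. Thus

$$
zy\ge1-\eta e'-w_2e-\eta\ell.
$$

Combining this with Eq. (23) and the first relation in Eq. (18) gives

$$
zy-\frac Ic\ge\frac{\eta(\bar ce'-\delta e)}c-\eta\ell=\eta\ell\Big(\frac1c-1\Big)\ge0.
$$

**Case 2: $h>\tau$.** Let $z',y',I'$ be the weighted sums of $z_j,y_j,I_j$ over $j\ge1$. Equations (20) and (21) give $z_0y'\ge I'>0$ and $z'y'\ge\nu^2$. We also have

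$$
I'=h^2(\bar w-\bar c)-\frac{w_1}4(h^2-\tau^2),\qquad
\nu^2\ge h^2\Big(\bar w-\frac{w_1}{10}\Big)^2\ge h^2\Big(\bar w^2-\frac{\bar ww_1}5\Big). \tag{24}
$$

Here we used Lemma 5(a) and $\sum_{j\ge1}w_jc_j=c-w_0=\bar w-\bar c$.

Consider the affine function

$$
\phi(t)=z\Big(\frac{w_0t}{z_0}+y'\Big)-\frac{w_0t+I'}c.
$$

Since $y_0\ge I_0/z_0$, it suffices to prove $\phi(I_0)\ge0$. We show that $\phi(0)\ge0$, and that $\phi(t)\ge0$ for some $t\ge I_0$.

For the first claim, $zy'\ge w_0I'+\nu^2$. Equation (24) then gives

$$
\phi(0)\ge\nu^2-h^2(\bar w-\bar c)\Big(\bar w+\frac{\bar c}c\Big)
=\nu^2-h^2\Big(\bar w^2-\frac{w_0\bar c^2}c\Big)
\ge h^2\Big(\frac{w_0\bar c^2}c-\frac{\bar ww_1}5\Big).
$$

By Eq. (17) and $w_1\le4\alpha\bar c/3$, the last bracket is at least

$$
\alpha\bar c^2\Big(\frac{5+\alpha}6-\frac45-\frac{4\alpha}{45}\Big)\ge0.
$$

For the second claim, Cauchy–Schwarz gives, for $t\ge0$,

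$$
\phi(t)\ge(w_0\sqrt t+\nu)^2-\frac{w_0t+I'}c. \tag{25}
$$

Define

$$
t_0=\tau^2+\frac\eta{w_0}(h^2-\tau^2),\qquad f=\sqrt{\alpha\tau^2+(1-\alpha)h^2}.
$$

Equation (17) gives $I_0\le t_0\le f^2$. Substituting the weights gives $w_0t_0+I'=cf^2$.

*Subcase 2a: $h^2\le\frac52\tau^2$.* Normalise $\tau=1$, so that $1\le f\le h<2$. We take $t=t_0$. By Eq. (25), it suffices to show that $w_0\sqrt{t_0}+\nu\ge f$.

Put $\theta=(h^2-1)/(1+f)$. Then

$$
f-1=(1-\alpha)\theta,\qquad w_0(\sqrt{t_0}-1)=\frac{\eta(h^2-1)}{1+\sqrt{t_0}}\ge\eta\theta.
$$

Moreover, $h-f=\alpha(h^2-1)/(h+f)\le\alpha(h-1)$, so

$$
\theta=(h-1)\Big(1+\frac{h-f}{1+f}\Big)\le(h-1)+\frac\alpha2(h-1)^2.
$$

Since $\alpha w_2/2\le\frac98w_1$, Lemma 5(a) and (c) imply that

$$
w_1(n_1-1)+w_2(n_2-1)\ge w_2\theta.
$$

Since $h-1<1$, we also have $n_3-1=h-1\ge(1-\alpha/2)\theta$. Adding these bounds and using Eq. (18), we obtain

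$$
w_0\sqrt{t_0}+\nu-1\ge\Big[\eta+w_2+\Big(1-\frac\alpha2\Big)w_3\Big]\theta=f-1.
$$

*Subcase 2b: $h^2>\frac52\tau^2$.* We take $t=(\nu/\bar w)^2$. Put $\varrho=w_1/\bar w$, so that $\varrho\le4\alpha/9$. Equation (24) gives

$$
t\ge h^2(1-\varrho/5)\ge h^2(1-3\alpha/5)\ge f^2\ge I_0.
$$

Since $c_j\le3/4$ for $j\ge1$, we have $\bar w-\bar c\le3\bar w/4$. Hence

$$
I'\le h^2\Big(\bar w-\bar c-\frac{3w_1}{20}\Big)\le(\bar w-\bar c)\,h^2\Big(1-\frac\varrho5\Big)\le(c-w_0)t.
$$

Finally, $w_0\sqrt t+\nu=\sqrt t$, so Eq. (25) gives $\phi(t)\ge0$.

This proves Eq. (19) in all cases. ∎

### C. Proof of Lemma 5

For a random vector with orthonormal coordinates $f_k$, Minkowski's inequality gives

$$
(\mathbb E\|f\|)^2\ge\sum_k(\mathbb E|f_k|)^2. \tag{26}
$$

**The circle.** With $\vartheta$ uniform on $[0,2\pi]$,

$$
n_1=\mathbb E\,\|X(\sigma_0)+\cos\vartheta\,X(\sigma_1)+\sin\vartheta\,X(\sigma_2)\|.
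$$

Convexity gives $n_1\ge\tau$.

Regard the Hilbert space as real, and choose an orthonormal basis whose first vector is parallel to $X(\sigma_0)$. The first coordinate has the form $\tau+r_1\cos(\vartheta-\vartheta_1)$, and the others have the form $r_k\cos(\vartheta-\vartheta_k)$. Here $r^2:=\sum_kr_k^2=2h^2-\tau^2$. If $\tau=0$, Eq. (26) gives $n_1^2\ge8h^2/\pi^2$.

Otherwise normalise $\tau=1$, and let $m(r)=\mathbb E|1+r\cos\vartheta|$. Then $m(r)=1$ for $r\le1$. For $r>1$, direct integration gives, with $s=\sqrt{r^2-1}$,

$$
m(r)=\frac2\pi\Big(s+\arctan\frac1s\Big)=1+\frac2\pi(s-\arctan s).
$$

In this range,

$$
\frac{\mathrm d(m^2)}{\mathrm d(r^2)}=\frac4{\pi^2}\,\frac{s^2+s\arctan(1/s)}{1+s^2}\le\frac4{\pi^2}.
$$

Thus $m(r)^2-4r^2/\pi^2$ is nonincreasing on $[0,\infty)$, and its limit is $4/\pi^2$. Equation (26) now yields

$$
n_1^2\ge m(r_1)^2+\frac4{\pi^2}(r^2-r_1^2)\ge m(r)^2\ge\frac4{\pi^2}(1+r^2)=\frac8{\pi^2}h^2.
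$$

Since $8/\pi^2>0.81$, this proves the first part of (a).

For (c), we have $s^2=2(h^2-1)\le3$. The ratio

$$
\frac{s-\arctan s}{s^3}=\int_0^1\frac{t^2\,\mathrm dt}{1+s^2t^2}
$$

decreases with $s$. Evaluating it at $s=\sqrt3$ gives

$$
n_1-1\ge m(r)-1\ge\frac2{3\pi}\Big(1-\frac\pi{3\sqrt3}\Big)s^3\ge\frac{s^3}{12}.
$$

On the other hand, $(1+h)^2\ge4h$ and $s/h\le\sqrt{6/5}<11/10$, so

$$
\frac98(h-1)^2=\frac{9s^4}{32(1+h)^2}\le\frac{99}{1280}s^3\le\frac{s^3}{12}.
$$

This proves (c).

**The sphere.** First let $X$ be scalar-valued. The matrices $|\bar u\rangle\langle u|=\bar u\bar u^{\mathsf T}$ are symmetric. On symmetric matrices, $X(K)=\mathrm{Tr}[YK]$ for a complex symmetric matrix $Y$ with $|\mathrm{Tr}Y|=\tau$ and $\|Y\|_2=h$. We may assume that $Y\ne0$.

By the Takagi factorisation, $Y=U^{\mathsf T}\mathrm{diag}(v_1,v_2)U$ with $U$ unitary and $v_1,v_2\ge0$. For a uniform unit vector in $\mathbb C^2$, the squared modulus $t$ of its first coordinate is uniform on $[0,1]$. The relative phase is uniform and independent of $t$. Therefore

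$$
n_2=2\int_0^1\mathbb E_\varphi\big|v_1t+v_2(1-t)e^{i\varphi}\big|\,\mathrm dt
\ge2\int_0^1\max\{v_1t,v_2(1-t)\}\,\mathrm dt=\frac{v^2+h^2}{2v},
$$

where $v=v_1+v_2\ge\max\{\tau,h\}$. The last expression increases with $v$ for $v\ge h$. Hence

$$
n_2^2\ge\Psi(\tau^2,h^2),\qquad\Psi(x,y):=y+\frac{\max\{x-y,0\}^2}{4x},\quad\Psi(0,y):=y. \tag{27}
$$

The function $\Psi$ is convex and positively homogeneous on the nonnegative quadrant, and is therefore subadditive. For vector-valued $X$, both $\tau^2$ and $h^2$ are sums over complex coordinates. Equation (26) thus extends Eq. (27) to every $X$. This gives $n_2\ge h$, as well as (b). ∎

The scalar bound $n_2\ge h$ is also a special case of the Lieb–Solovej inequality for spin coherent states [23].
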